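\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{A sharp three-function Open Gap Lemma\\ for continuous semiorders without crossing gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Debreu's Open Gap Lemma fails when a constant threshold has to be preserved. We determine how far this can be repaired with several continuous utilities, asking that $x\prec y$ if and only if $f(x)+1<f(y)$ for at least one of them. Consider a Scott--Suppes representable semiorder, bounded or not, which is continuous and has a continuous main trace. We prove that the least number of utilities is $1$, $2$, $3$ or $\aleph_0$. It is finite exactly when no two bad gaps cross, and then two utilities suffice if the bad gaps have total length less than $1$. Our main example shows that these bounds are sharp: for every $\eta>0$, some bounded $\epsilon$-continuous semiorder on $[0,1]$ needs three utilities, although its bad gaps have total length less than $1+\eta$. A second example, with crossing gaps, cannot be recovered by any rule from finitely many continuous monotone threshold comparisons.
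\end{abstract}

\section{Introduction}

Debreu's Open Gap Lemma of 1964 \cite{Debreu} says that every subset of $\R$ has a strictly increasing image all of whose gaps are open. Consequently, a continuous total preorder with a utility function has a continuous one. The same statement for semiorders, where a constant threshold must be preserved, is false \cite{EGI}.

Semiorders were brought into utility theory by Luce \cite{Luce}. Scott and Suppes \cite{SS} represented the finite ones with a constant threshold, and Candeal and Indur\'ain \cite{CI} characterized this representability in general (see also \cite{BP}). Continuity was taken up by Estevan \cite{E1,E2}. The Strong Theorem of \cite{E2} asserts that a list (NC) of necessary conditions is sufficient for bounded semiorders. These conditions are very restrictive, and \cite{E1,E2} propose to tolerate small jumps when they fail.

Here we keep both exact continuity and the constant threshold, and ask instead how many functions are needed. We show that, in the setting of \cite{E2}, the answer is at most three whenever it is finite. We also show that three cannot be lowered, even when the jumps can be made arbitrarily small.

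\medskip

A \emph{semiorder} on a nonempty set $X$ is an asymmetric relation $\prec$ such that, for all $x,y,z,w\in X$,

\noindent$(1)$ $x\prec y$ and $z\prec w$ imply $x\prec w$ or $z\prec y$;

\noindent$(2)$ $x\prec y\prec z$ implies $x\prec w$ or $w\prec z$.

We write $x\precsim y$ if $y\prec x$ fails, and call $x,y$ \emph{indifferent} if $x\precsim y\precsim x$. The \emph{main trace} is the total preorder in which $x\precsim^0y$ means that $z\prec x\Rightarrow z\prec y$ and $y\prec z\Rightarrow x\prec z$ for all $z$. The semiorder is \emph{bounded} if it has no infinite chain. It is \emph{regular} if it has no chain $x\prec\cdots\prec z_2\prec z_1$ or $z_1\prec z_2\prec\cdots\prec x$.

An \emph{SS-representation} is a function $u\colon X\to\R$ with $x\prec y\Leftrightarrow u(x)+1<u(y)$. Its existence implies regularity. An \emph{interval representation} is a pair $(\ell,r)$ of real functions with $x\prec y\Leftrightarrow r(x)<\ell(y)$; here the threshold $r-\ell\geq0$ may vary.

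Let $\tau$ be a topology on $X$. A semiorder or total preorder is \emph{continuous} if its strict upper and lower sections are open. Following \cite{E1}, a semiorder is \emph{$\epsilon$-continuous} if for each $\epsilon>0$ it has an SS-representation whose jumps are all shorter than $\epsilon$.

\begin{definition}
A function $f$ \emph{detects} the pair $(x,y)$ if $f(x)+1<f(y)$. A \emph{threshold family} for $\prec$ is a nonempty set $\mathcal F$ of continuous real functions on $X$ such that $x\prec y$ if and only if some $f\in\mathcal F$ detects $(x,y)$. Equivalently,
\[
x\precsim y\iff f(x)\leq f(y)+1\quad\text{for all }f\in\mathcal F .
\]
The least cardinality of a threshold family is denoted by $d(\prec)$.
\end{definition}

Thus $d(\prec)=1$ means that there is a continuous SS-representation. No monotonicity is required of the functions. Allowing each of them its own positive threshold would change nothing, by rescaling.

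We call $\prec$ \emph{admissible} if it is continuous and has an SS-representation $u$ for which the sets $\{u<s\}$ and $\{u>s\}$, $s\in u(X)$, are open. Such a $u$ is an \emph{admissible representation}. A continuous SS-representable semiorder with continuous main trace is admissible. Indeed, evaluating an SS-representation at one chosen member of each class of the trace gives an SS-representation that also represents the trace. So admissibility follows from the standing assumptions of \cite{E2} together with the first condition of (NC).

A gap of $u(X)$ is \emph{bad} if it causes a discontinuity of $u$ (Definition~\ref{Dbad}). Two bad gaps $[a,b)$ and $(a',b']$ \emph{cross} if
\[
a'<a+1\leq b'<b+1 .
\]

\begin{maintheorem}
Let $\prec$ be an admissible semiorder, with admissible representation $u$.
\begin{itemize}
\item[(i)] If two bad gaps cross, then $d(\prec)=\aleph_0$. Otherwise $d(\prec)\leq3$.
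\item[(ii)] If no two bad gaps cross and the total length of the bad gaps is less than $1$, then $d(\prec)\leq2$.
\end{itemize}
Moreover, for every $\eta>0$ there are admissible, bounded, $\epsilon$-continuous semiorders on $[0,1]$ of each of the following kinds.
\begin{itemize}
\item[(iii)] One has $d(\prec)=3$, and an admissible representation whose bad gaps have total length less than $1+\eta$.
\item[(iv)] Another has an admissible representation whose bad gaps have total length less than $\eta$, but is not determined by the signs of finitely many differences $g_i(y)-f_i(x)$ of continuous nondecreasing functions.
\end{itemize}
\end{maintheorem}

The bound three comes from a result on arbitrary topological spaces: a regular semiorder with a continuous interval representation has $d(\prec)\leq3$.

Several earlier works are close to ours. Continuous interval representations were characterized by Chateauneuf \cite{Ch} on connected spaces and by Bosi and Estevan \cite{BE} in general (see also \cite{BEGI}). Threshold families are the threshold analogue of the multi-utility representations studied by Evren and Ok \cite{EO}, and $d$ is a directed, continuous relative of Roberts' cubicity \cite{Ro}. Bosi, Estevan and Zuanon \cite{BEZ} represent semiorders by families of \emph{partial} functions. Cutting a semiorder into layers is a classical device \cite{Ra,PZ,BP}, and layers are grouped modulo three in \cite[Example~37]{BEZ}. Measures were used to remove gaps by Bowen \cite{Bo}.

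Our bound recalls Rabinovitch's theorem that finite semiorders have order dimension at most three \cite{Ra}. The two statements are different, since all our semiorders are represented by a single discontinuous function. We know of no earlier determination of the possible values of $d$. Our proofs do not use the theorems of \cite{E1,E2}.

\medskip

\emph{The paper is arranged as follows.} Section~\ref{s2} finds the conditions on gaps that a finite threshold family imposes. Section~\ref{s3} proves the upper bounds and restates the outcome for subsets of the line. Section~\ref{s4} constructs the examples that show these bounds to be optimal.

\section{Necessary conditions for a finite threshold family}\label{s2}

In this section $\prec$ is admissible, $u$ is an admissible representation and $S=u(X)$. A \emph{gap} of $S$ is a maximal nondegenerate interval that is disjoint from $S$ and has a lower and an upper bound in $S$. The word ``dually'' refers to reversing $\prec$ and replacing $u$ by $-u$.

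\begin{definition}\label{Dbad}
A gap $[a,b)$ is \emph{bad} if $\{u\geq b\}$ is not open. A gap $(a,b]$ is \emph{bad} if $\{u\leq a\}$ is not open. Open and closed gaps are never bad. We denote by $K$ the closed set obtained by deleting from $\R$ the interiors of the bad gaps.
\end{definition}

Notice that $K$ contains the closure of $S$.

\begin{lemma}\label{Lbasic}
\begin{itemize}
\item[(a)] If $[a,b)$ is bad, then $S\cap[a-1,b-1)=\emptyset$. If $(a,b]$ is bad, then $S\cap(a+1,b+1]=\emptyset$.
\item[(b)] If $g\colon\R\to\R$ is continuous, nondecreasing and constant on each bad gap, then $g\circ u$ is continuous.
\item[(c)] If $s<t$ belong to $S$, then $K\cap(s,t)$ is uncountable.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $u(x)\in[a-1,b-1)$, then $\{u\geq b\}=\{y:x\prec y\}$, which is open. The other statement is dual.

(b) By duality it is enough to prove lower semicontinuity at a point $x$. Put $b=u(x)$. There is nothing to prove if $\{u\geq b\}$ is open. Otherwise $S\cap(-\infty,b)$ is nonempty, and its supremum $a$ is not attained, for else $\{u\geq b\}=\{u>a\}$ would be open. So either $a=b$ or $[a,b)$ is a bad gap, and in both cases $g(a)=g(b)$. For $s\in S$ with $s<b$ we have $g\circ u\geq g(s)$ on the neighbourhood $\{u>s\}$ of $x$. Finally, $g(s)\to g(b)$ as $s\uparrow a$.

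(c) This is clear if $(s,t)$ contains an open gap. Otherwise $S\cap[s,t]$ is densely ordered and contains an ordered copy of $\mathbb Q$. The irrational cuts of this copy have distinct suprema, all in the closure of $S$.
\end{proof}

\begin{proposition}\label{Pcross}
If two bad gaps cross, there is no finite threshold family.
\end{proposition}

\begin{proof}
Let $[a,b)$ and $(a',b']$ cross, and put
\[
A=\{a'-1<u<a\},\qquad B=\{b'<u<b+1\}.
\]
Since $\{u>b\}$ is open and $\{u\geq b\}$ is not, some $x$ with $u(x)=b$ lies in the closure of $\{u<a\}$. For $s\in S\cap(a'-1,a)$ the set $\{u>s\}$ is a neighbourhood of $x$, so $x$ lies in the closure of $A$. Dually, some $y$ with $u(y)=a'$ lies in the closure of $B$.

All pairs in $A\times B$ belong to $\prec$. Hence a finite threshold family contains an $f$ such that $(x,y)$ is in the closure of the set of pairs in $A\times B$ detected by $f$. By continuity, $f(x)+1\leq f(y)$. Let $(x',y')$ be one of these pairs. Then $y'\precsim x$ and $y\precsim x'$, so
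\[
f(y')\leq f(x)+1\leq f(y)\leq f(x')+1 .
\]
Thus $f$ does not detect $(x',y')$, a contradiction.
\end{proof}

Next we see what the absence of crossings provides. Consider the closed set
\[
P=\{t\in\R: t\in K\text{ and }t+1\in K\}.
\]

\begin{lemma}\label{LP}
Suppose that no two bad gaps cross. If $s,t\in S$ and $s+1<t$, then $P\cap(s,t-1)$ is uncountable.
\end{lemma}

\begin{proof}
Put $T=S-1$. Call $[p,q]$ \emph{thin} if $p\in S$, $q\in T$, $p<q$ and $P\cap[p,q]$ is countable. We must show that no interval is thin.

\emph{Claim. If $[p,q]$ is thin, there are $q'\in T$ and $p'\in S$ with $p<q'\leq p'<q$.}

Suppose not. Then $\alpha\leq\beta$, where
\[
\alpha=\sup\big(S\cap[p,q)\big),\qquad \beta=\inf\big(T\cap(p,q]\big).
\]
Assume first that $\alpha$ is attained. Then $(\alpha,q)$ lies in a gap with left end $\alpha\in S$. This gap is not bad, by Lemma~\ref{Lbasic}(a) and $q+1\in S$. So $(\alpha,q)\subseteq K$, and thinness makes $K\cap(\alpha+1,q+1)$ countable. By Lemma~\ref{Lbasic}(c), $[\alpha+1,q+1)$ misses $S$. The gap containing it must then be bad, so it has the form $[a,q+1)$ with $a\leq\alpha+1$. Now $\alpha\in S\cap[a-1,q)$, against Lemma~\ref{Lbasic}(a).

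Hence $\alpha$ is not attained and, dually, neither is $\beta$. In particular $p<\alpha\leq\beta<q$. The set $S\cap(p,\alpha)$ is infinite, so $K\cap(p,\beta)$ is uncountable. The interval $(p+1,\beta+1]$ lies in a gap with right end $\beta+1\notin S$, and thinness forces this gap to be bad. It is therefore $(a',\beta+1]$ with $a'\leq p+1$. Dually, there is a bad gap $[\alpha,b)$ with $b\geq q$. Then $a'<\alpha+1\leq\beta+1<b+1$, so these two gaps cross. This proves the claim.

A thin interval thus contains two thin intervals, $[p,q']$ and $[p',q]$, with disjoint interiors. Iterating, we attach a nested sequence of thin intervals to each infinite binary sequence. The intersections have disjoint interiors, so all but countably many are single points. A point belongs to at most two of them. Each single point obtained in this way is a limit of points of $S$ and of points of $T$, so it belongs to $P$. Hence $P\cap[p,q]$ is uncountable, a contradiction.
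\end{proof}

Every uncountable Borel subset of $\R$ contains a Cantor set, and so carries an atomless probability measure. Summing such measures with suitable weights over rational intervals, we obtain an atomless measure $\nu$ of mass at most $1$, concentrated on $P$, which is positive on every open interval that meets $P$ in an uncountable set. We keep this notation in Section~\ref{s3}.

\begin{corollary}\label{Cint}
If no two bad gaps cross, then $\prec$ has a continuous interval representation.
\end{corollary}

\begin{proof}
Put $m(t)=\nu((-\infty,t])$, $r(x)=m(u(x))$ and $\ell(x)=m(u(x)-1)$. Both $P$ and $P+1$ lie in $K$, so $r$ and $\ell$ are continuous by Lemma~\ref{Lbasic}(b). If $x\prec y$, then $r(x)<\ell(y)$ by Lemma~\ref{LP}. Otherwise $u(y)-1\leq u(x)$, and $\ell(y)\leq r(x)$.
\end{proof}

\section{An Open Gap Lemma with three functions}\label{s3}

We begin with the weakest bound, which needs no condition on the gaps.

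\begin{theorem}[\textbf{The Countable Bound}]\label{Tcount}
Every admissible semiorder has a countable threshold family.
\end{theorem}

\begin{proof}
Let $I,J$ be open intervals with rational ends such that $\sup I+1\leq\inf J$ and both $K\cap I$ and $K\cap J$ are uncountable. Choose an atomless probability measure on each of these two sets, and let $g_{IJ}$ be the sum of the two distribution functions. By Lemma~\ref{Lbasic}(b), $g_{IJ}\circ u$ is continuous. If $g_{IJ}(s)+1<g_{IJ}(t)$, then both summands increase between $s$ and $t$. Hence $s<\sup I$ and $t>\inf J$, so $s+1<t$.

Conversely, let $s,t\in S$ with $s+1<t$. There is $s'\in S\cap[s,t-1)$ such that $K\cap(s,\rho)$ is uncountable for every $\rho>s'$. Indeed, if there is a bad gap $(s,b]$, then $b<t-1$ by Lemma~\ref{Lbasic}(a), and any $s'\in S\cap(b,t-1)$ works by Lemma~\ref{Lbasic}(c). Otherwise $s'=s$ works, since $s$ is either a limit of $S$ from the right or the left end of a gap that is not bad. Dually, there is $t'\in S\cap(s'+1,t]$ such that $K\cap(\rho,t)$ is uncountable for every $\rho<t'$.

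Take $\rho\in(s',t'-1)$, and choose $I\subseteq(s,\rho)$ and $J\subseteq(\rho+1,t)$ as above. Then $g_{IJ}(t)-g_{IJ}(s)=2$. So the functions $g_{IJ}\circ u$, together with the zero function, form a threshold family.
\end{proof}

\begin{theorem}[\textbf{The Two-Function Theorem}]\label{Ttwo}
Let $\prec$ be admissible, with admissible representation $u$. If no two bad gaps cross and the total length of the bad gaps is less than $1$, then $d(\prec)\leq2$.
\end{theorem}

\begin{proof}
The closed periodic set $Q=\{t:t+\Z\subseteq K\}$ has positive Lebesgue measure in $[0,1]$. Adding a constant to $u$, we may assume that $0$ is a density point of $Q$. For $t\in[0,1]$ and $k\in\Z$ define
\[
\Lambda(t)=\frac{|Q\cap[0,t]|}{|Q\cap[0,1]|},\qquad W=\Lambda(1-\Lambda),\qquad
\rho_k(t)=\int_k^{k+t}W(s-k)\,d\nu(s).
\]
Then $W>0$ on $(0,1)$. Also $0\leq\rho_k\leq\Lambda$ and $0\leq\rho_k(1)-\rho_k\leq1-\Lambda$, whence
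\[
|\rho_k-\rho_k(1)\Lambda|=\big|\rho_k(1-\Lambda)-(\rho_k(1)-\rho_k)\Lambda\big|\leq W ,
\]
where $\rho_k(1-\Lambda)$ denotes a product. Fix a strictly decreasing sequence $(\theta_k)_{k\in\Z}$ in $(0,1/2)$. Put $\sigma_k=(\theta_k+\theta_{k+1})/2$, $\eta_k=(\theta_k-\theta_{k+1})/2$ and
\[
F_k=\Lambda+\sigma_kW+\eta_k\big(\rho_k-\rho_k(1)\Lambda\big).
\]
We have $\Lambda+\theta_{k+1}W\leq F_k\leq\Lambda+\theta_kW$. Thus $F_k(0)=0$, $F_k(1)=1$ and $F_{k+1}\leq F_k$. Moreover, $F_k-\eta_k\rho_k$ is a polynomial in $\Lambda$ whose derivative on $[0,1]$ is at least $1-\theta_k>0$. So $F_k$ is nondecreasing, and it increases across any interval across which $\rho_k$ does.

For $i=0,1$ define $g_i\colon\R\to\R$ by
\[
g_i(k+t)=k+F_k(t),\qquad g_i(k+1+t)=k+1+F_k(t),
\]
where $k\equiv i\pmod2$ and $t\in[0,1]$. This function is continuous and nondecreasing, and its Stieltjes measure is concentrated on $Q\cup P\cup(P+1)\subseteq K$. Hence $g_i\circ u$ is continuous.

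For $k\equiv i$ we have $g_i(t+1)=g_i(t)+1$ on $[k,k+1]$. On $[k+1,k+2]$ we have $g_i(t+1)\leq g_i(t)+1$, because $F_{k+2}\leq F_k$. So $t\leq s+1$ implies $g_i(t)\leq g_i(s)+1$.

Finally, let $s,t\in S$ with $s+1<t$. By Lemma~\ref{LP} there are $k\in\Z$ and an interval $[p,q]\subseteq(s,t-1)\cap(k,k+1)$ of positive $\nu$-measure. For $i\equiv k$,
\[
g_i(s)+1\leq g_i(p)+1<g_i(q)+1=g_i(q+1)\leq g_i(t).
\]
Thus $\{g_0\circ u,g_1\circ u\}$ is a threshold family.
\end{proof}

The next theorem does not assume admissibility.

\begin{theorem}[\textbf{The Three-Function Theorem}]\label{Tthree}
Let $\prec$ be a regular semiorder on a topological space $X$. If it has a continuous interval representation $(\ell,r)$, then $d(\prec)\leq3$.
\end{theorem}

\begin{proof}
\emph{Step 1: layers.} Let $X_0$ be a maximal set of pairwise indifferent elements. Their intervals $[\ell(x),r(x)]$ meet pairwise, so they have a common point $c_0$. By maximality, $X_0=\{\ell\leq c_0\leq r\}$. For $k\geq0$ put
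\[
c_{k+1}=\inf\{r(x):\ell(x)>c_k\},\qquad X_{k+1}=\{c_k<\ell\leq c_{k+1}\},
\]
with $c_{k+1}=c_k+1$ if $\{\ell>c_k\}$ is empty. Then $c_k\leq c_{k+1}$, and the following hold for $k\geq0$.
\begin{itemize}
\item[(A)] $\ell\leq c_k\leq r$ on $X_k$.
\item[(B)] If $\ell(y)>c_k$, then $z\prec y$ for some $z\in X_k$.
\item[(C)] If $\ell(x)\leq c_k$ and $\ell(y)>c_{k+1}$, then $x\prec y$.
\end{itemize}
Property (A) is immediate, and (B) for $k=0$ follows from maximality. For $k\geq1$, the definition of $c_k$ gives $z_1\prec y$ with $\ell(z_1)>c_{k-1}$. Either $z_1\in X_k$, or $\ell(z_1)>c_k$ and we repeat the argument with $z_1$. Suppose that this never stops, giving $\cdots\prec z_2\prec z_1$, and take $x\in X_0$. No $z_n$ precedes $x$, so axiom (2) applied to $z_{n+2}\prec z_{n+1}\prec z_n$ gives $x\prec z_n$ for all $n$. This contradicts regularity and proves (B). For (C), use (B) twice to get $z\prec z'\prec y$ with $z\in X_k$. Since $r(z)\geq c_k\geq\ell(x)$, axiom (2) gives $x\prec y$.

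By (B), $X_{k+1}$ is nonempty whenever $\{\ell>c_k\}$ is. Hence $c_k<c_{k+1}$ in all cases. No $y$ has $\ell(y)>c_k$ for all $k$, since (B) and (C) would give a chain $x_0\prec x_2\prec x_4\prec\cdots\prec y$ with $x_k\in X_k$. So $X_1,X_2,\dots$ partition $\{\ell>c_0\}$.

Apply the same construction to the reversed semiorder, which is represented by $(-r,-\ell)$, keeping $X_0$. This gives $c_0>c_{-1}>\cdots$ and a partition of $\{r<c_0\}$ into the sets $X_k=\{c_k\leq r<c_{k+1}\}$, $k<0$. The \emph{layers} $X_k$, $k\in\Z$, partition $X$ and satisfy (A). Moreover,
\begin{equation}\label{far}\tag{D}
x\in X_j,\quad y\in X_k,\quad k\geq j+2\quad\Longrightarrow\quad x\prec y.
\end{equation}
This follows from (C) if $j\geq0$, from its dual if $k\leq0$, and from $r(x)<c_0<\ell(y)$ otherwise.

\smallskip
\emph{Step 2: two consecutive layers.} For each $k\in\Z$ we construct continuous functions $\alpha_k,\beta_k\colon X\to[0,1]$ such that:
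\begin{itemize}
\item[(a)] on $X_j$, $\alpha_k=0$ if $j<k$ and $\alpha_k=1$ if $j>k$;
\item[(b)] on $X_j$, $\beta_k=0$ if $j<k+1$ and $\beta_k=1$ if $j>k+1$;
\item[(c)] for $x\in X_k$ and $y\in X_{k+1}$, $x\prec y$ if and only if $\alpha_k(x)<\beta_k(y)$;
\item[(d)] $\beta_k>0$ on $X_{k+1}$ if $k\geq0$, and $\alpha_k<1$ on $X_k$ if $k<0$.
\end{itemize}
It is enough to treat $k\geq0$. For $k<0$ we then take $\alpha_k=1-\beta'_{-k-1}$ and $\beta_k=1-\alpha'_{-k-1}$, where the primes refer to the reversed semiorder.

If $X_{k+1}$ is empty, so are all later layers, and we take $\alpha_k=\beta_k=0$. Otherwise let $m=\inf\ell(X_{k+1})$. Put $e=c_k$ if this infimum is attained, and $e=m$ if it is not. In both cases $c_k\leq e<\ell\leq c_{k+1}$ on $X_{k+1}$. Let $\psi$ be $0$ on $(-\infty,e]$, $1$ on $[c_{k+1},\infty)$ and affine in between, and put $\beta_k=\psi\circ\ell$.

The choice $\alpha_k=\psi\circ r$ satisfies all the requirements except perhaps the first half of (a). That half holds if $k=0$, since $r<c_0$ on the negative layers. It also holds if $m$ is not attained, since \eqref{far} gives $r\leq m$ on the layers below $X_k$.

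There remains the case where $k\geq1$ and $m$ is attained. The layers below $X_k$ form the set $\{\ell\leq c_{k-1}\}$, and $r<m$ there by \eqref{far}. Writing $t^+=\max(t,0)$, the function
\[
\chi=\frac{(\ell-c_{k-1})^+}{(\ell-c_{k-1})^++(m-r)^+}
\]
is therefore well defined and continuous. It vanishes on those layers and equals $1$ wherever $r\geq m$. Take $\alpha_k=\chi\cdot(\psi\circ r)$. Then (a) holds, as $r\geq c_{k+1}\geq m$ on the layers above $X_k$. To check (c), note that $x\prec y$ gives $\alpha_k(x)\leq\psi(r(x))<\beta_k(y)$. If $x\prec y$ fails, then $r(x)\geq\ell(y)\geq m$, so $\chi(x)=1$ and $\alpha_k(x)\geq\beta_k(y)$.

\smallskip
\emph{Step 3: three functions.} For $i\in\{0,1,2\}$ put
\[
f_i=\sum_{n\geq0}(\alpha_{i+3n}+\beta_{i+3n})+\sum_{n<0}(\alpha_{i+3n}+\beta_{i+3n}-2).
\]
The open sets $\{r>c_{-n}\}\cap\{\ell<c_n\}$, $n\geq1$, cover $X$, and each meets finitely many layers. So the sums are locally finite and $f_i$ is continuous. For $k=i+3n$,
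\[
f_i=2n+\alpha_k\ \text{ on }X_k,\qquad f_i=2n+1+\beta_k\ \text{ on }X_{k+1},\qquad f_i=2n+2\ \text{ on }X_{k+2}.
\]
Let $x\in X_j$ and $y\in X_{j'}$, and read the index of $f$ modulo $3$.

If $j'\leq j$, then $x\prec y$ fails by (A), and no $f_i$ detects $(x,y)$. If $j'=j+1$, only $f_j$ can detect $(x,y)$, and by (c) it does so exactly when $x\prec y$. If $j'\geq j+2$, then $x\prec y$ by \eqref{far}. In this last case (d) shows that $(x,y)$ is detected by $f_j$ when $j<0$, and by $f_{j+1}$ when $j\geq0$. Hence $\{f_0,f_1,f_2\}$ is a threshold family.
\end{proof}

\begin{corollary}\label{Cmain}
For an admissible semiorder with admissible representation $u$, the following are equivalent:
\begin{itemize}
\item[(i)] $d(\prec)$ is finite;
\item[(ii)] no two bad gaps cross;
\item[(iii)] there is a continuous interval representation;
\item[(iv)] $d(\prec)\leq3$.
\end{itemize}
If they fail, then $d(\prec)=\aleph_0$.
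\end{corollary}

\begin{proof}
Apply in turn Proposition~\ref{Pcross}, Corollary~\ref{Cint} and Theorem~\ref{Tthree}. The last statement follows from Theorem~\ref{Tcount}.
\end{proof}

Parts (i) and (ii) of the Main Theorem are now proved. For subsets of the line we obtain the following form.

\begin{corollary}[\textbf{Open Gap Lemma with three functions}]\label{Cset}
Let $S\subseteq\R$ be nonempty and carry its own order topology. The following are equivalent.
\begin{itemize}
\item[(i)] There are finitely many continuous $g_i\colon S\to\R$ such that, for $s,t\in S$, $s+1<t$ if and only if $g_i(s)+1<g_i(t)$ for some $i$.
\item[(ii)] There are three such functions.
\item[(iii)] $S$ misses $[a-1,b-1)$ for each gap $[a,b)$, it misses $(a'+1,b'+1]$ for each gap $(a',b']$, and no two such gaps satisfy $a'<a+1\leq b'<b+1$.
\end{itemize}
\end{corollary}

\begin{proof}
The section $S\cap(s+1,\infty)$ fails to be open exactly when it has a minimum with no immediate predecessor in $S$. This happens exactly when $s+1$ lies in a gap $[a,b)$. So the first two conditions of (iii) say that the semiorder $s+1<t$ is continuous, a property which also follows from (i). In that case the inclusion is an admissible representation whose bad gaps are all the half-open gaps, and Corollary~\ref{Cmain} applies.
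\end{proof}

\section{Lower bounds: semiorders that need three or more functions}\label{s4}

Our examples on $[0,1]$ share one construction. To keep the coordinates simple we use a threshold $N>0$.

From a compact interval, remove half-open intervals of length less than $N$ whose closures are pairwise disjoint and lie in its interior. Let $S$ be the remaining set and $\tau$ its own order topology, and put $x\prec y\Leftrightarrow x+N<y$. We call $S$ a \emph{model} if:
\begin{itemize}
\item[(M1)] $S$ misses $[a,b)-N$ for each removed $[a,b)$, and misses $(a,b]+N$ for each removed $(a,b]$;
\item[(M2)] for each $s\in S$, at least one of $s-N$ and $s+N$ belongs to $S$.
\end{itemize}

\begin{lemma}\label{Lmodel}
A model is order isomorphic, and hence homeomorphic, to $[0,1]$. Its semiorder is bounded and admissible, and its main trace is the usual order. The representation $u(s)=s/N$ is admissible, and its bad gaps are the removed intervals divided by $N$.

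Suppose in addition that for each $\epsilon>0$ some atomless probability measure on $\R/N\Z$ gives mass less than $\epsilon$ to the image of each removed interval. Then the semiorder is $\epsilon$-continuous.
\end{lemma}

\begin{proof}
The closures of the removed intervals and the remaining singletons partition the original interval into closed classes. Each class contains exactly one point of $S$, and between two classes there is always a third. So $S$ is densely ordered, and its gaps are exactly the removed intervals. A nonempty subset of $S$ has a least upper bound in $S$, namely the point in the class of its real supremum. A complete, densely ordered subset of $\R$ with two distinct ends is order isomorphic to $[0,1]$.

As in Corollary~\ref{Cset}, (M1) gives admissibility, and all the gaps are bad. Boundedness is clear. Given $x<y$ in $S$, choose $s\in S$ between them. If $s+N\in S$, then $x$ precedes $s+N$ and $y$ does not. If $s-N\in S$, then $s-N$ precedes $y$ and not $x$. So the trace is the usual order.

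For the last statement, mix the given measure with a small multiple of the uniform one, so that it has full support. Its periodic lift has a continuous, strictly increasing distribution function $w$ with $w(t+N)=w(t)+1$. The restriction of $w$ to $S$ is an SS-representation whose jumps are the masses of the removed intervals.
\end{proof}

The topology $\tau$ is coarser than the Euclidean one. At a gap $[a,b)$, points $x\uparrow a$ converge in $\tau$ to $b$. At a gap $(a,b]$, points $y\downarrow b$ converge in $\tau$ to $a$.

\begin{remark}\label{Rtwo}
With $N=1$, the model $[0,3]$ has $d=1$, and the model $[0,\frac14)\cup[\frac12,3]$ has $d=2$. The upper bound for the latter is Theorem~\ref{Ttwo}. A continuous SS-representation $f$ would satisfy $f(\frac54)\geq f(\frac12)+1\geq f(\frac32)\geq f(\frac52)-1$, although $\frac54\prec\frac52$.
\end{remark}

We come to the main example. With only two functions available, each gap selects one of them. Some pairs of gaps must make the same selection and others must make opposite ones. We arrange these constraints in an inconsistent cycle. The cycle is infinite and closes up at a limit point, which leaves room for $\epsilon$-continuity.

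\begin{theorem}[\textbf{Two functions do not suffice}]\label{Tlower}
Let $N\geq20$. Remove from $[4,4N+9]$ the intervals
\[
B=[5,18),\qquad C=(3N+17,4N],\qquad
G_m=\begin{cases}N+2^{-m}[6,16),& m=0,2,4,\dots,\\ 4N+2^{-m}(6,16],& m=1,3,5,\dots\end{cases}
\]
The result is a model. Its semiorder is $\epsilon$-continuous, the bad gaps of $u(s)=s/N$ have total length $1+16/N$, and $d(\prec)=3$.
\end{theorem}

\begin{proof}
The closures of the removed intervals are pairwise disjoint, and $S$ contains $[N+4,N+6)$ and
\[
E=[N+16,\,3N+17].
\]
We have $G_0-N\subseteq B$. The intervals $B-N$ and $G_m-N$, for even $m\geq2$, lie below $4$. The intervals $C+N$ and $G_m+N$, for odd $m$, lie above $4N+9$. This gives (M1). For (M2), let $s\in S$. If $s<5$, then $s+N\in[N+4,N+6)$. If $18\leq s\leq2N+17$, then $s+N\in E$. If $s>2N+17$, then $s-N\in E$.

The removed length is $13+(N-17)+20=N+16$. A gap $[a,b)$ has $a+N\leq2N+6$, while a gap $(a',b']$ has $a'\geq3N+17$. So there is no crossing, and $d(\prec)\leq3$ by Corollary~\ref{Cmain}.

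Modulo $N$, each removed interval meets at most two of the disjoint arcs $4^{-j}(6,16)$, $j=1,\dots,n$. Spreading mass $1/n$ uniformly on each arc gives every removed interval mass at most $2/n$. So the semiorder is $\epsilon$-continuous.

Suppose now that $f_1,f_2$ form a threshold family.

\smallskip
\emph{Step 1: each gap selects one function.} Let $G=[a,b)$ be a gap, and note that $b+N$ and $b+2N$ lie in $E$. Put $G^*=S\cap(G+N)$. For $y\in G^*$ we have $y\precsim b$, so $f_i(y)\leq f_i(b)+1$. Call $f_i$ \emph{tight} at $y$ if equality holds.

Every $x\in S$ with $x<a$ precedes $y$, and these points converge to $b$ as $x\uparrow a$. So a function that detects $(x,y)$ for $x$ arbitrarily near $a$ is tight at $y$. At least one of the two functions does so.

If $f_i$ is tight at $y$, then every $z\in S$ with $z\leq b+2N$ satisfies
\[
f_i(z)\leq f_i(b+N)+1\leq f_i(b)+2=f_i(y)+1 ,
\]
so $f_i$ does not detect $(y,z)$. Since $y\prec b+2N$, the two functions cannot both be tight at $y$.

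The two sets of tightness are thus closed in $G^*$ and partition it. But $G^*$ is a nonempty order-convex subset of $S$, so it is connected. Hence there is an index $c(G)\in\{1,2\}$ such that $f_{c(G)}$ is tight on all of $G^*$, while the other function is tight nowhere on it. Moreover:
\begin{itemize}
\item[(U)] $f_{c(G)}$ detects no pair $(y,z)$ with $y\in G^*$ and $z\leq b+2N$.
\end{itemize}

For a gap $G=(a,b]$, the points $a-N$ and $a-2N$ lie in $E$. Put $G^*=S\cap(G-N)$, and call $f_i$ tight at $z\in G^*$ if $f_i(z)=f_i(a)-1$. Dually, exactly one function $f_{c(G)}$ is tight at each point of $G^*$, the same one at all points, and:
\begin{itemize}
\item[(L)] $f_{c(G)}$ detects no pair $(y,z)$ with $z\in G^*$ and $y\geq a-2N$.
\end{itemize}

\smallskip
\emph{Step 2: $c(B)=c(C)$, and $c(G_m)=c(G_{m+1})$ for all $m$.} Each of these pairs consists of a gap $G=[a,b)$ and a gap $G'=(a',b']$. The interior of $(G+N)\cap(G'-2N)$ is $(N+17,N+18)$ for the pair $B,C$, and $2N+2^{-m}(6,8)$ for the pair $G_m,G_{m+1}$.

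Take $y<y'$ in this interior and put $z=y'+N$. Then $y,z\in E$ and $y\prec z$. Also $y\in G^*$ and $z\leq b+2N$, while $z\in(G')^*$ and $y\geq a'-2N$. By (U) and (L), neither $f_{c(G)}$ nor $f_{c(G')}$ detects $(y,z)$. One of the two functions must detect it, so $c(G)=c(G')$.

Write $j$ for the common value of the $c(G_m)$.

\smallskip
\emph{Step 3: $c(B)\neq j$.} Let $z=2N+10\in G_0^*$. Each $y\in[N+5,N+6)$ belongs to $B^*$ and precedes $z$. By (U), all the pairs $(y,z)$ are detected by the function other than $f_{c(B)}$. As $y$ increases to $N+6$, the left end of $G_0$, we see that this function is tight at $z$ for the gap $G_0$. So it is $f_j$.

\smallskip
\emph{Step 4: $c(C)=j$.} For odd $m$ the point $3N+16\cdot2^{-m}$ belongs to $G_m^*$. Tightness there reads
\[
f_j(3N+16\cdot2^{-m})=f_j(4N+6\cdot2^{-m})-1 .
\]
As $m\to\infty$, the argument on the left converges to $3N$. The argument on the right decreases to the right end of $C$, so it converges in $\tau$ to $3N+17$. Hence $f_j(3N)=f_j(3N+17)-1$. This says that $f_j$ is tight at the point $3N$ of $C^*=(2N+17,3N]$, so $c(C)=j$.

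\smallskip
Steps 2, 3 and 4 give $j=c(C)=c(B)\neq j$, a contradiction.
\end{proof}

Taking $N$ large proves part (iii) of the Main Theorem.

\begin{remark}
Every SS-representation of this semiorder is strictly increasing, hence admissible, and has no crossing by Proposition~\ref{Pcross}. By Theorem~\ref{Ttwo}, its jumps add up to at least $1$. So the jumps can be made uniformly small, but their sum cannot.
\end{remark}

One might hope to overcome crossings by combining the comparisons differently, for instance by unanimity or by majority, or by letting the thresholds vary. For monotone functions, the next example excludes all such rules at once.

\begin{theorem}[\textbf{No finite monotone rule suffices}]\label{Trule}
For every $\theta\in(0,1)$ there is an $\epsilon$-continuous model $S$ with $N=1$, removed length at most $2\theta$ and $d(\prec)=\aleph_0$, which has the following property. For any continuous nondecreasing $f_1,g_1,\dots,f_n,g_n\colon S\to\R$, there are a pair in $\prec$ and a pair outside $\prec$ at which each difference $\varphi_i(x,y)=g_i(y)-f_i(x)$ takes the same sign in $\{-,0,+\}$.
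\end{theorem}

\begin{proof}
Let $D$ be the ternary Cantor set scaled to $[0,\theta]$. For each bounded complementary interval $(p,q)$ of $D$, with midpoint $m$, remove from $[-1,2+\theta]$ the four intervals
\[
[m-1,q-1),\qquad [m,q),\qquad (p+1,m+1],\qquad (p+2,m+2].
\]
Their closures are pairwise disjoint, and the total length is $2\theta$. Each translate required in (M1) is itself removed or lies outside $[-1,2+\theta]$. For (M2), translation by $1$ maps $S\cap[-1,0)$ onto $S\cap[0,1)$, and $S\cap(\theta,1+\theta]$ onto $S\cap(1+\theta,2+\theta]$. Modulo $1$, no removed interval meets $(\theta,1)$, which gives $\epsilon$-continuity. The gaps $[m,q)$ and $(p+1,m+1]$ cross, so $d(\prec)=\aleph_0$.

Both $D$ and $D+1$ lie in $S$, and each $\varphi_i$ is also continuous for the Euclidean topology. Shrinking once for each $i$, we find a nonempty relatively open $U\subseteq D$ on which each function $t\mapsto\varphi_i(t,t+1)$ vanishes either everywhere or nowhere.

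Fix $t_0\in U$. There are complementary intervals $(p,q)$ of $D$ with both ends arbitrarily near $t_0$. Choose one such that $p,q\in U$ and each $\varphi_i$ of the nowhere vanishing kind has constant sign on
\[
R=(S\cap[p,q])\times(S\cap[p+1,q+1]).
\]
For any other $i$ we have $f_i(p)=g_i(p+1)$ and $f_i(q)=g_i(q+1)$. If $f_i(p)=f_i(q)$, monotonicity gives $\varphi_i=0$ on $R$. If not, then $\varphi_i(q,p+1)=f_i(p)-f_i(q)<0$. In every case, the sign of $\varphi_i$ is constant on a $\tau\times\tau$-neighbourhood of $(q,p+1)$ in $R$.

As $\delta\downarrow0$, the pairs $(m-\delta,m+1+\delta)$ lie in $R$ and converge to $(q,p+1)$ in $\tau\times\tau$. So for small $\delta$ they have the same signs as $(q,p+1)$. But $m-\delta\prec m+1+\delta$, whereas $q\prec p+1$ fails.
\end{proof}

This completes the proof of the Main Theorem. Finally, the bound three can fail by any amount if admissibility is weakened to continuity and SS-representability.

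\begin{proposition}\label{Pn}
For every $n\geq1$ there is a bounded, continuous, SS-representable semiorder on a compact metrizable space with $d(\prec)=n$.
\end{proposition}

\begin{proof}
Take a star with centre $o$ and $n$ arms of length $1$, and let $A_1,\dots,A_n$ be the arms with $o$ deleted. Add isolated points $y_1,\dots,y_n$. The only strict preferences are $x\prec y_k$ for $x\in A_j$ and $j\leq k$. All sections are open. An SS-representation is given by $u(o)=1$, $u=j/(n+1)$ on $A_j$, and $u(y_k)=1+(k+\frac12)/(n+1)$.

Let $f_j$ be minus the distance to $o$ on $A_j$, be $1$ at the points $y_k$ with $k\geq j$, and be $0$ elsewhere. These $n$ functions form a threshold family.

Conversely, take a finite threshold family. For each $j$, some member $f$ detects $(x,y_j)$ for points $x\in A_j$ arbitrarily near $o$, so that $f(o)+1\leq f(y_j)$. Suppose that one $f$ serves two indices $j<k$. Choose $x\in A_k$ such that $f$ detects $(x,y_k)$. Since $y_j\precsim x$,
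\[
f(o)+1\leq f(y_j)\leq f(x)+1<f(y_k).
\]
This gives $o\prec y_k$, which is false. So the family has at least $n$ members.
\end{proof}

\section{Concluding remarks}

For admissible semiorders the values of $d$ are exactly $1$, $2$, $3$ and $\aleph_0$. With three functions, boundedness and all the conditions of (NC) beyond continuity can be replaced by the single requirement that no two bad gaps cross. No larger finite number of functions removes this requirement. Two functions are not enough even for bounded $\epsilon$-continuous semiorders on an interval, and the constant $1$ in Theorem~\ref{Ttwo} cannot be replaced by any larger number.

We have not characterized the semiorders with $d=2$. In particular, we do not know whether Theorem~\ref{Ttwo} remains true when the total length is exactly $1$. Also, Theorem~\ref{Trule} concerns monotone functions only, and leaves open what other rules can achieve without monotonicity.

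\begin{thebibliography}{99}

\bibitem{BE} G. Bosi, A. Estevan, Continuous representations of preferences by means of two continuous functions, arXiv:2402.07908.

\bibitem{BEGI} G. Bosi, A. Estevan, J. Guti\'errez Garc\'ia, E. Indur\'ain, Continuous representability of interval orders: the topological compatibility setting, \emph{Internat. J. Uncertain. Fuzziness Knowledge-Based Systems} 23 (2015), 345--365.

\bibitem{BEZ} G. Bosi, A. Estevan, M. Zuanon, Partial representations of orderings, arXiv:2401.13383.

\bibitem{BP} D. Bouyssou, M. Pirlot, Unit representation of semiorders I: Countable sets; II: The general case, \emph{J. Math. Psych.} 103 (2021), 102566 and 102568.

\bibitem{Bo} R. Bowen, A new proof of a theorem in utility theory, \emph{Internat. Econom. Rev.} 9 (1968), 374.

\bibitem{CI} J. C. Candeal, E. Indur\'ain, Semiorders and thresholds of utility discrimination: solving the Scott--Suppes representability problem, \emph{J. Math. Psych.} 54 (2010), 485--490.

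\bibitem{Ch} A. Chateauneuf, Continuous representation of a preference relation on a connected topological space, \emph{J. Math. Econom.} 16 (1987), 139--146.

\bibitem{Debreu} G. Debreu, Continuity properties of Paretian utility, \emph{Internat. Econom. Rev.} 5 (1964), 285--293.

\bibitem{E1} A. Estevan, Searching for a Debreu's open gap lemma for semiorders, in \emph{Mathematical Topics on Representations of Ordered Structures and Utility Theory}, Springer, 2020.

\bibitem{E2} A. Estevan, A Debreu's Open Gap Lemma for semiorders, arXiv:2010.04265.

\bibitem{EGI} A. Estevan, J. Guti\'errez Garc\'ia, E. Indur\'ain, Further results on the continuous representability of semiorders, \emph{Internat. J. Uncertain. Fuzziness Knowledge-Based Systems} 21 (2013), 675--694.

\bibitem{EO} \"O. Evren, E. A. Ok, On the multi-utility representation of preference relations, \emph{J. Math. Econom.} 47 (2011), 554--563.

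\bibitem{Luce} R. D. Luce, Semiorders and a theory of utility discrimination, \emph{Econometrica} 24 (1956), 178--191.

\bibitem{PZ} M. Pouzet, I. Zaguia, Interval orders, semiorders and ordered groups, arXiv:1706.03276.

\bibitem{Ra} I. Rabinovitch, The dimension of semiorders, \emph{J. Combin. Theory Ser. A} 25 (1978), 50--61.

\bibitem{Ro} F. S. Roberts, On the boxicity and cubicity of a graph, in \emph{Recent Progress in Combinatorics}, Academic Press, 1969, 301--310.

\bibitem{SS} D. Scott, P. Suppes, Foundational aspects of theories of measurement, \emph{J. Symbolic Logic} 23 (1958), 113--128.

\end{thebibliography}

\end{document}
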